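# Regularized Modal Regression with Two Spectral Gaps: The Exact Price of Slowly Mixing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for regularized modal regression (RMR) on Markov-dependent observations discount the sample size $m$ by a spectral gap. A regression sample, however, has two relaxation times: $\tau_X$ for the covariates, and a possibly much larger $\tau$ for the covariate–response pairs. We ask which of them governs the rate. For a kernel with entropy exponent $s<1$, we prove that the excess modal risk of RMR is at most of order
$$\Big(\frac{\min\{\tau,\ \tau_X\log(em/\tau_X)\}}{m}\Big)^{\frac{2}{5+s}}+\Big(\frac{\tau\log(em/\tau)}{m}\Big)^{\frac25}.$$
No independence between noise and covariates is assumed, and the responses may carry information about future covariates. For Sobolev kernels we prove a matching minimax lower bound, including both logarithms, whenever $2\le\tau_X\le\tau\le m$. Thus slow responses reduce the effective sample size in the nonparametric term by at most a logarithm, and this logarithm does occur. Their remaining cost is that of maximizing one univariate density.

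## 1 Introduction

We study the nonparametric model
$$Y=f^*(X)+\epsilon,$$
in which the conditional density of $\epsilon$ given $X$ peaks at zero, so that $f^*$ is the conditional mode. This target is useful when the noise is skewed or heavy-tailed. It has been estimated by parametric methods (Lee 1989; Yao and Li 2014), by local density estimation (Chen et al. 2016), and by empirical risk minimization (Wang et al. 2017; Feng, Fan, and Suykens 2020).

Gong et al. (2022) considered RMR on Markov-dependent observations. They stated rates approaching $m^{-1/5}$, with the sample size discounted by a spectral gap. Their gap assumption is written for the covariate chain, whereas their concentration step concerns functions of the pair $(X_i,Y_i)$. These two chains can have very different gaps, as when a rapidly varying input drives a sluggish output. This raises the question of the present paper: *which gap discounts the sample size?*

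Related questions have been studied for the conditional mean. For least squares on Markov data, a multiplicative discount is unavoidable in the worst case (Bresler et al. 2020). With martingale noise, mixing can be confined to a burn-in term (Ziemann and Tu 2022). For general noise, Ziemann et al. (2024) multiply the complexity of the class by the largest long-run variance over the class, which can still be of order $\tau$. Closest to our result are those of Efromovich (1999) and Yang (2001), who treat an i.i.d. design with dependent errors that are *independent of the design*. There, dependence adds only the cost of estimating a single mean. Johannes and Subba Rao (2007) allow both processes to be dependent, while keeping them independent of each other. Those arguments use a linear structure and an independence that are absent here.

We determine the minimax rate jointly in $m$, $\tau$ and $\tau_X$, and show that RMR attains it. The main tool is a variance-sensitive maximal inequality for arbitrary bounded losses. In its leading term, $\tau$ multiplies the logarithm of the number of *values* a hypothesis can take. The logarithm of the number of *hypotheses* is multiplied only by $\tau_X$ and a logarithmic factor. To our knowledge, neither this inequality nor the two-gap rate has appeared before.

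Section 2 describes the model. Section 3 states the assumptions and results, Section 4 proves them, and Section 5 concludes.

## 2 Model and Methodology

### 2.1 Model Setup

Let $\mathcal X$ be a compact metric space. Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$ with covariate marginal $\pi$ and conditional density $p(\cdot|x)$. The modal risk
$$\mathcal R(f)=\int p(f(x)|x)\,d\pi(x)$$
is maximized by $f^*(x)=\arg\max_y p(y|x)$.

For a representing function $\phi$ and a bandwidth $\sigma$, put $\phi_\sigma(u)=\sigma^{-1}\phi(u/\sigma)$. Given observations $\mathbf z=\{Z_i=(X_i,Y_i)\}_{i=1}^m$ with marginal law $\rho$, define
$$\mathcal R^\sigma_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\phi_\sigma(Y_i-f(X_i)),\qquad \mathcal R^\sigma(f)=\int\phi_\sigma(y-f(x))\,d\rho .$$

### 2.2 Markovian Process

**Definition 1.** A stationary Markov chain with marginal law $\mu$ and transition operator $P$ has *spectral gap*
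$$\gamma=1-\sup\{\|Ph\|_{L^2(\mu)}:\ \mu(h)=0,\ \|h\|_{L^2(\mu)}\le1\}$$
and *relaxation time* $1/\gamma$.

For reversible chains this is the absolute spectral gap. We do not assume reversibility. If $(Z_i)$ and $(X_i)$ are both Markov chains, Jensen's inequality shows that the gap of $(X_i)$ is at least that of $(Z_i)$.

### 2.3 Regularized Modal Regression with Markov-Dependent Observations

Let $K$ be a continuous symmetric kernel on $\mathcal X$, and let $L_Kg=\int K(x,\cdot)g(x)\,d\pi(x)$. For $\alpha\in\mathbb R^m$ and $q\in\{1,2\}$, write
$$f_\alpha=\sum_{i=1}^m\alpha_iK(X_i,\cdot),\qquad \Omega(\alpha)=m^{q-1}\|\alpha\|_q^q .$$
The RMR estimator is $f_{\mathbf z}=f_{\alpha^{\mathbf z}}$, where
$$\alpha^{\mathbf z}\in\arg\max_{\alpha\in\mathbb R^m}\{\mathcal R_{\mathbf z}^\sigma(f_\alpha)-\lambda\Omega(\alpha)\}\tag{1}$$
is any measurable choice of a global maximizer. This is the estimator of Gong et al. (2022), with $\lambda$ rescaled by $m^{q-1}$.

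## 3 Theoretical Assessments

Let $\mathcal B_R$ be the set of finite sums $\sum_j\alpha_jK(x_j,\cdot)$ with $x_j\in\mathcal X$ and $\sum_j|\alpha_j|\le R$. Let $\mathcal N(\cdot,\varepsilon)$ denote covering numbers in the uniform norm.

**Assumption 1 (Two gaps).** The sequence $(Z_i)$ is a stationary Markov chain with gap at least $1/\tau$. The sequence $(X_i)$ is a Markov chain in its own filtration, with gap at least $1/\tau_X$. Here $1\le\tau_X\le\tau\le m$.

**Assumption 2 (Density).** Each $p(\cdot|x)$ is twice continuously differentiable and has a unique global maximizer. Moreover, $\|p(\cdot|x)\|_\infty\le B$ and $\|p''(\cdot|x)\|_\infty\le B$.

**Assumption 3 (Complexity and source).** For some $0<s<1$ and all $\varepsilon>0$, we have $\log\mathcal N(\mathcal B_1,\varepsilon)\le c_s\varepsilon^{-s}$. Moreover, $f^*=L_Kg$ with $\|g\|_{L^2(\pi)}\le1$.

**Assumption 4 (Representing function).** The function $\phi$ is an even Lipschitz probability density with finite second moment.

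Assumption 1 allows feedback: the law of $X_{i+1}$ given $Z_i$ may depend on $Y_i$. Assumption 2 imposes no regularity in $x$ and no curvature at the mode.

Gong et al. allow empirical entropy exponents below $2$ and a scale of source conditions, so Assumption 3 is narrower than their setting. Its entropy condition nevertheless holds for every Hölder continuous positive semidefinite kernel on a compact subset of $\mathbb R^d$. Indeed, $\mathcal B_1$ then has entropy $O(\delta^{-a})$ in the RKHS norm for some $a<2$ (van der Vaart and Wellner 1996, Theorem 2.6.9). By the dual Sudakov inequality, an RKHS ball of radius $\delta$ has uniform entropy $O(\delta^2/\varepsilon^2)$. Optimizing over $\delta$ gives $s=2a/(2+a)<1$.

We use the following comparison, which follows from Taylor's formula and the symmetry of $\phi$.

**Lemma 1** (Feng, Fan, and Suykens 2020). *Under Assumptions 2 and 4, every measurable $f$ satisfies $|\mathcal R^\sigma(f)-\mathcal R(f)|\le C_1\sigma^2/2$, where $C_1=B\int u^2\phi(u)\,du$.*

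Applying Lemma 1 twice and using the optimality in (1) gives an error decomposition.

**Proposition 1.** *Put $\mathcal S(\alpha)=|\mathcal R^\sigma_{\mathbf z}(f_\alpha)-\mathcal R^\sigma(f_\alpha)|$. For every, possibly random, $\alpha^\circ\in\mathbb R^m$,*
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le \mathcal R(f^*)-\mathcal R(f_{\alpha^\circ})+C_1\sigma^2+\mathcal S(\alpha^\circ)+\mathcal S(\alpha^{\mathbf z})+\lambda\Omega(\alpha^\circ)-\lambda\Omega(\alpha^{\mathbf z}).$$

Our first theorem controls the sample error. For a random variable $U$, write $\|U\|_k=(\mathbb E|U|^k)^{1/k}$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $D\ge1$ and $Q\ge2$. Let $\mathcal F$ consist of at most $e^D$ measurable maps from $\mathcal X$ into a set with at most $Q$ elements. Let $\ell$ be measurable, and put $\ell_f(z)=\ell(f(x),z)$ for $z=(x,y)$. Assume that $|\ell_f|\le b$ and $\rho(\ell_f^2)\le v^2$ for all $f\in\mathcal F$, where $b,v>0$. Set*
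$$\bar\tau=\min\{\tau,\ \tau_X\log(QD(1+b/v))\}.$$
*Then, for all $k\ge1$ and an absolute constant $C$,*
$$\Big\|\max_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\ell_f(Z_i)-\rho(\ell_f)\Big|\Big\|_k\le Ck\Big(v\sqrt{\frac{\tau\log Q+\bar\tau D}{m}}+\frac{b\tau D}{m}\Big).$$

**Remark 1.** Bernstein's inequality and a union bound give $\tau D$ under the square root. Each individual $\ell_f$ may really have long-run variance of order $\tau v^2$, so the improvement cannot come from a better bound for single hypotheses. It comes from the correlations between their slow fluctuations. The last term still contains $\tau D$, but it is negligible in modal regression.

Now define
$$\tau_*=\min\Big\{\tau,\ \tau_X\log\frac{em}{\tau_X}\Big\},\qquad r=\max\Big\{\Big(\frac{\tau_*}{m}\Big)^{\frac2{5+s}},\ \Big(\frac{\tau}{m}\log\frac{em}{\tau}\Big)^{\frac25}\Big\}\le1.\tag{2}$$

**Theorem 2.** *Suppose Assumptions 1–4 hold. Take $q\in\{1,2\}$, $\sigma=\sqrt r$ and $\lambda=r$. Then*
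$$\mathbb E[\mathcal R(f^*)-\mathcal R(f_{\mathbf z})]\le Cr,$$
*where $C$ depends only on $s$, $c_s$, $B$, $\|K\|_\infty$ and $\phi$.*

**Remark 2.** For $\tau_X=\tau$, the bound has order $(\tau/m)^{2/(5+s)}$. This exponent exceeds $1/3$, whereas the exponents in Gong et al. (2022) are below $1/5$. Our main interest is the case $\tau_X\ll\tau$. For bounded $\tau_X$ there are three regimes.

| Relaxation time of the pairs | Order of $r$ |
|---|---|
| $\tau\le\log m$ | $(\tau/m)^{2/(5+s)}$ |
| $\log m\le\tau\le(m/\log m)^{s/(5+s)}$ | $((\log m)/m)^{2/(5+s)}$ |
| $(m/\log m)^{s/(5+s)}\le\tau\le m$ | $(\tau\log(em/\tau)/m)^{2/5}$ |

In the second regime, the rate stays unchanged while the gap of the pairs shrinks polynomially. In the third, the order of the rate does not depend on $s$.

For the converse, let $\mathcal X$ be the torus $\mathbb T^d$, let $\pi$ be uniform, and fix $\nu>d$. Consider the Sobolev kernel
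$$K_\nu(x,x')=\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-\nu/2}\,\mathrm e_j(x-x'),$$
where the $\mathrm e_j$ are the Fourier characters. The source condition then says that $f^*$ lies in the unit ball of $H^\nu(\mathbb T^d)$. The sections of $K_\nu$ are bounded in the Besov space $B^\nu_{1,\infty}$, so the entropy condition holds with $s=d/\nu$ (Edmunds and Triebel 1996, §3.3). Let $\mathcal P(\tau,\tau_X)$ be the class of processes satisfying Assumptions 1–3 in this setting.

**Theorem 3.** *Let $s=d/\nu$. There is $c=c(d,\nu,B)>0$ such that, for all $2\le\tau_X\le\tau\le m$,*
$$\inf_{\hat f}\ \sup_{\mathcal P(\tau,\tau_X)}\mathbb E[\mathcal R(f^*)-\mathcal R(\hat f)]\ge cr,$$
*where the infimum is over all estimators. Hence $r$ is the minimax rate, and RMR attains it.*

**Remark 3.** The two logarithms have different origins. The one in the second term of (2) pays for finding a narrow peak on a flat density. The one in $\tau_*$ arises because the information about the mode can be carried by a fraction of order $\sigma$ of the responses. These responses can coincide with the longest sojourns of the covariate chain, which last about $\tau_X\log(1/\sigma)$ steps. Taking $\tau=m$ also shows that a gap for the covariates alone gives no uniform consistency.

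## 4 Proofs

We write $\lesssim$ for inequalities up to constants of the kind allowed in the statement being proved. We first list three known results.

**Lemma 2** (Jiang, Sun, and Fan 2018, Theorem 1.1). *Let $(V_i)$ be a stationary Markov chain on a standard Borel space with gap at least $\gamma$. Suppose $\mathbb Eh(V_1)=0$ and $|h|\le b$. Then, for an absolute constant $C$ and all $t>0$,*
$$\mathbb P\Big(\Big|\sum_{i=1}^nh(V_i)\Big|>C\|h(V_1)\|_2\sqrt{nt/\gamma}+Cbt/\gamma\Big)\le2e^{-t}.$$

**Lemma 3** (Dirksen 2015, Theorem 3.5, combined with the majorizing measure theorem of Talagrand 1987). *Let $\mathcal F$ be finite, let $(G_f)_{f\in\mathcal F}$ be a centered Gaussian process, and let $a>0$. Suppose that*
$$\mathbb P\big(|S_f-S_{f'}|>\sqrt t\,\|G_f-G_{f'}\|_2+at\big)\le2e^{-t}$$
*for all $f,f'$ and $t>0$. Then, for $f_0\in\mathcal F$ and $k\ge1$,*
$$\big\|\max_f|S_f-S_{f_0}|\big\|_k\le Ck\big(\mathbb E\max_fG_f+a\log(2|\mathcal F|)\big).$$

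**Lemma 4** (Sutter, Berta, and Tomamichel 2017, Corollary 3.3, with Jensen's inequality). *There is a probability density $\beta_0$ on $\mathbb R$ such that all Hermitian matrices $H_1,\dots,H_L$ satisfy*
$$\operatorname{tr}e^{H_1+\dots+H_L}\le\int\big\|e^{(1+\mathrm it)H_L/2}\cdots e^{(1+\mathrm it)H_1/2}\big\|_{\rm HS}^2\,\beta_0(t)\,dt .$$

We also need a matrix Chernoff bound that involves the rank rather than the dimension. For independent summands, bounds of this type are due to Oliveira (2010) and Magen and Zouzias (2011). The use of multivariate trace inequalities for Markov chains is due to Garg et al. (2018). The operator comparison below follows León and Perron (2004) and Neeman, Shi, and Ward (2024); see also Kachaiev (2026). We remove the dimension by telescoping at both ends of the matrix product.

**Lemma 5.** *Let $(X_i)$ be a stationary Markov chain with law $\pi$ and gap at least $\gamma$. Let $H(x)$ be a measurable family of symmetric $n\times n$ matrices of rank at most $Q$, with $0\preceq H(x)\preceq(\gamma/4)I$ and $Q\ge1$. Then*
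$$\mathbb E\exp\Big\|\sum_{i=1}^LH(X_i)\Big\|\le Q(1+\gamma L)^2e^{4L\|\pi(H)\|}.$$

*Proof.* Fix $t$. Put $A=e^{(1+\mathrm it)H/2}$ and $J=e^H-I=A^*A-I=AA^*-I$. A subscript $i$ denotes evaluation at $X_i$. Let $M_{j,k}=A_k\cdots A_j$, with empty products equal to $I$. Telescoping gives
$$\|M_{1,L}\|_{\rm HS}^2-n=\sum_{k=1}^L\operatorname{tr}(J_kM_{1,k-1}M_{1,k-1}^*),$$
$$M_{1,k-1}M_{1,k-1}^*=I+\sum_{j<k}M_{j+1,k-1}J_jM_{j+1,k-1}^* .$$

Work in the space of matrix-valued $L^2(\pi)$ functions with the Hilbert–Schmidt inner product. Let the transition operator $P$ act entrywise, and define $\mathcal A\Phi=A^*\Phi A$ pointwise. By the Markov property,
$$\mathbb E\|M_{1,L}\|_{\rm HS}^2-n=L\,\pi(\operatorname{tr}J)+\sum_{j<k}\langle J,(P\mathcal A)^{k-j-1}PJ\rangle.\tag{3}$$

Let $\Pi$ be the projection onto constant functions, and let $\mathcal D=\Pi+\sqrt{1-\gamma}\,(I-\Pi)$. The gap assumption gives $P=\mathcal D\mathcal T\mathcal D$ with $\|\mathcal T\|\le1$. Hence $\|(P\mathcal A)^lP\|\le\|\mathcal D\mathcal A\mathcal D\|^l$ for $l\ge0$.

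Define $\mathcal C\Phi=e^{H/2}\Phi e^{H/2}$. Then $\mathcal A=\mathcal C^{1/2}\mathcal U\mathcal C^{1/2}$ with $\mathcal U$ unitary, so $\|\mathcal D\mathcal A\mathcal D\|\le\|\mathcal D\mathcal C\mathcal D\|$. In an eigenbasis of $H(x)$ with eigenvalues $h_a$, the operator $\mathcal C$ multiplies entry $(a,b)$ by $e^{(h_a+h_b)/2}\in[1,1+h_a+h_b]$. Therefore $0\preceq\mathcal C-I\preceq(\gamma/2)I$, and every constant function $\Phi_0$ satisfies
$$\langle\Phi_0,(\mathcal C-I)\Phi_0\rangle\le2\|\pi(H)\|\,\|\Phi_0\|^2.$$
Write $\Phi=\Phi_0+\Phi_1$ with $\Phi_0=\Pi\Phi$. Since $\mathcal C-I$ is positive,
$$\langle\mathcal D\Phi,\mathcal C\mathcal D\Phi\rangle\le(1+4\|\pi(H)\|)\|\Phi_0\|^2+(1-\gamma)(1+\gamma)\|\Phi_1\|^2 .$$
Thus $\|\mathcal D\mathcal A\mathcal D\|\le e^{4\|\pi(H)\|}$.

We have $\operatorname{tr}J\le Q\gamma/2$ and $\|J\|_{\rm HS}^2\le Q\gamma^2/4$. So (3) is at most
$$Q\gamma L/2+Q\gamma^2L^2e^{4L\|\pi(H)\|}/8,$$
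uniformly in $t$. Finally, $e^{\|S\|}\le1+\operatorname{tr}e^S-n$ for $S\succeq0$, and Lemma 4 completes the proof. ∎

### 4.1 Proof of Theorem 1

**Step I: Reduction to a Gaussian process.** Let $L=\lceil\tau\rceil$ and $A_f=L^{-1}\sum_{i\le L}\ell_f(Z_i)$. Choose an orthonormal basis $e_1,\dots,e_n$ for the span of the random variables $A_f$ in $L^2(\mathbb P)$. On a separate probability space, with expectation $\mathbb E'$, let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Put
$$G_f=\sum_{j=1}^n\xi_j\,\mathbb E(e_jA_f),\qquad \mathcal G=\mathbb E'\max_fG_f .$$
Then $\|G_f-G_{f'}\|_2=\|A_f-A_{f'}\|_2$ and $\|G_f\|_2\le v$. In particular,
$$\mathcal G\le v\sqrt{2D}.\tag{4}$$

Cut the sample into blocks of length $L$. The leftover observations contribute at most $2bL/m$ to the deviation. The odd blocks form a stationary Markov chain. Its gap is at least $1-(1-1/\tau)^{L+1}\ge1-1/e$, because $L+1$ transitions separate consecutive odd blocks.

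Let $S_f$ be the contribution of the odd blocks to $m^{-1}\sum_i(\ell_f(Z_i)-\rho(\ell_f))$. By Lemma 2, with probability at least $1-2e^{-t}$,
$$|S_f-S_{f'}|\lesssim\sqrt{Lt/m}\,\|G_f-G_{f'}\|_2+bLt/m .$$
The same bound holds for $|S_f|$, with $v$ in place of the Gaussian distance. The even blocks are treated identically. By Lemma 3, the norm in the theorem is at most
$$Ck\big(\sqrt{\tau/m}\,(\mathcal G+v)+b\tau D/m\big).\tag{5}$$

**Step II: Duality.** Let $\tilde f=\tilde f(\xi)$ maximize $G_f$, with ties broken in a fixed order. Let $\mathcal H$ be the finite-dimensional Hilbert space of real functions of $\tilde f$, with inner product $\langle a,a'\rangle=\mathbb E'(aa')$.

For $x\in\mathcal X$, let $E_x$ be conditional expectation given the single value $\tilde f(x)$. This is an orthogonal projection on $\mathcal H$ of rank at most $Q$. Set
$$u=\log\big(eQ(1+L/\tau_X)^2(1+b/v)^2\big),\qquad\beta=\frac L{u\tau_X},\qquad\Gamma=I+\beta\int E_x\,d\pi(x).$$

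For fixed $z=(x,y)$, define $\psi(z)=\ell(\tilde f(x),z)\in\mathcal H$. Whatever the value of $y$,
$$E_x\psi(z)=\psi(z).\tag{6}$$
Put $\Psi=L^{-1}\sum_{i\le L}\psi(Z_i)$ and $w_j=\mathbb E'(\xi_j|\tilde f)\in\mathcal H$. The Cauchy–Schwarz and Bessel inequalities give
$$\mathcal G=\sum_j\langle w_j,\mathbb E(e_j\Psi)\rangle\le\Big(\sum_j\langle w_j,\Gamma w_j\rangle\Big)^{1/2}\big(\mathbb E\|\Gamma^{-1/2}\Psi\|^2\big)^{1/2}.\tag{7}$$

The first factor is controlled by the classical Gaussian level-one inequality. If an event $F$ has probability $t>0$ and $a=\mathbb E'(\xi|F)$, then Jensen's inequality yields
$$e^{|a|^2}\le\mathbb E'(e^{a\cdot\xi}|F)\le e^{|a|^2/2}/t,$$
so $|a|^2\le2\log(1/t)$. Consequently, $\mathbb E'|\mathbb E'(\xi|U)|^2\le2\log N$ whenever $U$ takes at most $N$ values. Applying this with $U=\tilde f$ and with $U=\tilde f(x)$, we obtain
$$\sum_j\langle w_j,\Gamma w_j\rangle\le2D+2\beta\log Q.\tag{8}$$

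**Step III: Using the covariate gap.** Define
$$H(x)=\frac{\Gamma^{-1/2}E_x\Gamma^{-1/2}}{4\tau_X},\qquad\Lambda=\Big\|\sum_{i\le L}H(X_i)\Big\|,\qquad V=\frac1L\sum_{i\le L}\|\psi(Z_i)\|^2.$$
Note that $\Lambda$ depends on the sample only through the covariates. For a unit vector $a\in\mathcal H$, identity (6) gives
$$\langle a,\Gamma^{-1/2}\Psi\rangle=\frac1L\sum_{i\le L}\langle E_{X_i}\Gamma^{-1/2}a,\psi(Z_i)\rangle\le\Big(\frac{4\tau_X}{L}\Lambda V\Big)^{1/2}.\tag{9}$$

We have $0\preceq H(x)\preceq I/(4\tau_X)$ and $\|\pi(H)\|\le1/(4\tau_X\beta)=u/(4L)$. Lemma 5 therefore yields
$$\mathbb Ee^\Lambda\le Q(1+L/\tau_X)^2e^u=e^{2u-1}(1+b/v)^{-2}.$$
Also $V\le b^2$, and $\mathbb EV\le v^2$ because $\tilde f$ is independent of the sample. Hence
$$\mathbb E(\Lambda V)\le(2u-1)\mathbb EV+b^2\,\mathbb Ee^{\Lambda-2u+1}\le2uv^2 .$$
By (9), $\mathbb E\|\Gamma^{-1/2}\Psi\|^2\le8v^2/\beta$. Combining this with (7) and (8) gives
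$$\mathcal G^2\le16v^2(\log Q+u\tau_XD/L).$$

Apply $\log(1+y)\le\log D+y/D$ with $y=L/\tau_X$. This shows that
$$\frac{u\tau_XD}{L}\le2+\frac{\tau_XD}{L}\log\big(eQD^2(1+b/v)^2\big).$$
Together with (4), we get $\tau(\mathcal G+v)^2\lesssim v^2(\tau\log Q+\bar\tau D)$. Substituting into (5) proves the theorem. ∎

### 4.2 Proof of Theorem 2

**Step I: Sample error on a ball.** For $R\ge1$, let
$$\Delta(R)=\sup_{f\in\mathcal B_R}|\mathcal R_{\mathbf z}^\sigma(f)-\mathcal R^\sigma(f)|.$$
For $j\ge0$, put $\varepsilon_j=2^{-j}\sigma$. Take a minimal $\varepsilon_j/2$-net of $\mathcal B_R$ and round its functions to the grid $\varepsilon_j\mathbb Z$. The resulting class $\mathcal F_j$ has log-cardinality $O((R/\varepsilon_j)^s)$, and its members take values in a common set of size $O(R/\varepsilon_j)$.

Each $f\in\mathcal B_R$ lies within $\varepsilon_j$ of some $f_j\in\mathcal F_j$, and
$$\phi_\sigma(y-f(x))=\phi_\sigma(y-f_0(x))+\sum_{j\ge1}\big[\phi_\sigma(y-f_j(x))-\phi_\sigma(y-f_{j-1}(x))\big].$$
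We apply Theorem 1 to each level. For $j\ge1$, the hypotheses are the pairs $(f_j,f_{j-1})$ at uniform distance at most $3\varepsilon_j$.

Since $\phi$ is bounded and Lipschitz, the level-$j$ loss is bounded by $b_j=C2^{-j}/\sigma$. By Assumption 2, its $L^1(\rho)$ norm is at most $2B$. We may therefore take
$$v_j^2=2Bb_j,\qquad D_j=C(R/\varepsilon_j)^s,\qquad Q_j=C(R/\varepsilon_j)^2.$$
Both logarithms in Theorem 1 are at most $C(j+1)\log(eR)\log(e/\sigma)$. Since $s<1$, the sum over $j$ converges, and
$$\|\Delta(R)\|_k\lesssim kR^s\Big(\sqrt{\frac{\tau\log(e/\sigma)}{m\sigma}}+\sqrt{\frac{\min\{\tau,\tau_X\log(e/\sigma)\}}{m\sigma^{1+s}}}+\frac{\tau}{m\sigma^{1+s}}\Big).$$

By (2), $\sigma\ge\tau/m$, so $\log(e/\sigma)\le\log(em/\tau)\le\log(em/\tau_X)$. Using (2) again, the three terms are at most $\sigma^2$, $\sigma^2$ and $\sigma^{4-s}$. Thus
$$\|\Delta(R)\|_k\lesssim kR^s\sigma^2.$$

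**Step II: All radii.** Let $a=(1+s)/2$ and $\bar\Delta=\sup_{R\ge1}\Delta(R)/(\sigma^2R^a)$. Then
$$\bar\Delta\le\sigma^{-2}\sum_{j\ge0}2^{-ja}\Delta(2^{j+1}).$$
Since $a>s$, Step I gives $\|\bar\Delta\|_k\lesssim k$.

We have $\|\alpha\|_1^q\le\Omega(\alpha)$, and so $f_\alpha\in\mathcal B_{1+\Omega(\alpha)}$. By Young's inequality, simultaneously for all $\alpha$,
$$\mathcal S(\alpha)\le\sigma^2\bar\Delta\,(1+\Omega(\alpha))^a\le\sigma^2\big(1+\Omega(\alpha)+\bar\Delta^{1/(1-a)}\big).$$
Insert this into Proposition 1. Because $\lambda=\sigma^2$, the terms in $\Omega(\alpha^{\mathbf z})$ cancel, leaving
$$\mathbb E[\mathcal R(f^*)-\mathcal R(f_{\mathbf z})]\le\mathbb E[\mathcal R(f^*)-\mathcal R(f_{\alpha^\circ})]+C\sigma^2(1+\mathbb E\Omega(\alpha^\circ)).\tag{10}$$

**Step III: The comparison function.** Take the usual empirical version of $L_Kg$, namely $\alpha_i^\circ=g(X_i)/m$. Then $\mathbb E\Omega(\alpha^\circ)=\pi(|g|^q)\le1$.

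For each $x$, the average $f_{\alpha^\circ}(x)$ has mean $f^*(x)$. Summing its geometrically decaying covariances shows that its variance is at most $2\tau_X\|K\|_\infty^2/m$. Since $p'(f^*(x)|x)=0$, Taylor's formula gives
$$\mathbb E[\mathcal R(f^*)-\mathcal R(f_{\alpha^\circ})]\le\frac B2\,\mathbb E\|f_{\alpha^\circ}-f^*\|_{L^2(\pi)}^2\lesssim\frac{\tau_X}m\le r .$$
The theorem follows from (10). ∎

### 4.3 Proof of Theorem 3

We treat the two terms of (2) separately, using the methods of Fano and Assouad (Tsybakov 2009). Below, $c_0>0$ is a sufficiently small constant, and implicit constants do not depend on it. We use the inequality $\log(eN)\le2\sqrt N$ for $N\ge1$.

**Step I: The univariate term.** Fix a smooth density $p_0$ with $\|p_0\|_\infty,\|p_0''\|_\infty\le B/2$ that equals its maximum value $a_0$ throughout $[-1,1]$. Fix a smooth function $\zeta$ supported in $(-1,1)$, with integral zero and a unique maximum $\zeta(0)>0$. Scale it so that $\|\zeta\|_\infty\le a_0/2$ and $\|\zeta''\|_\infty\le B/2$.

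Put $\varepsilon=c_0(\tau\log(em/\tau)/m)^{1/5}$. Choose $M=\lfloor1/\varepsilon\rfloor$ disjoint open intervals $I_j\subset[-1,1]$ of length $2\varepsilon$, with centers $t_j$. Let
$$p_j(y)=p_0(y)+\varepsilon^2\zeta((y-t_j)/\varepsilon).$$

Under $\mathbb P_j$, let the covariates be i.i.d. uniform. Independently, draw $Y_1$ from $p_j$. At each later step, redraw the response from $p_j$ with probability $1/\tau$, and otherwise keep it. The pair chain has gap $1/\tau$ and $f^*\equiv t_j$, so $\mathbb P_j\in\mathcal P(\tau,\tau_X)$ for $j\ge1$.

Revealing the redraw times gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\lesssim(1+m/\tau)\varepsilon^5\lesssim c_0^5\log(em/\tau).$$
For small $c_0$, we also have $\log M\ge\log4+\frac1{10}\log(em/\tau)$. By Fano's inequality, every test for $j$ then has average error probability at least $1/4$.

Apply this to the test that maximizes $\pi(\hat f\in I_j)$ over $j$. Under $\mathbb P_j$, the excess risk is at least $\zeta(0)\varepsilon^2\pi(\hat f\notin I_j)$. When the test errs, this is at least $\zeta(0)\varepsilon^2/2$. Hence the minimax risk is at least $\zeta(0)\varepsilon^2/8$, which gives the second term of (2).

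**Step II: Conditional densities for the nonparametric term.** From now on, let $\varepsilon=c_0(\tau_*/m)^{1/(5+s)}$. Take a new smooth, positive, even density $p_0$, decreasing in $|y|$, such that $\|p_0\|_\infty,\|p_0''\|_\infty\le B/2$ and
$$p_0(y)=a_0-a_1y^2/2\quad\text{on }[-1,1],\qquad a_1>0.$$
Let $\chi$ be smooth, odd and supported in $(-2,2)$, with $\chi(u)=u$ on $[-1,1]$. Define
$$\eta(y)=a_1\varepsilon\chi(y/\varepsilon),\qquad p_\theta=p_0+\theta\eta\quad\text{for }|\theta|\le c_1\varepsilon,$$
where $c_1\le1$ and $c_1\|\chi''\|_\infty\le1/2$.

For small $c_0$, each $p_\theta$ is a density with $p_0/2\le p_\theta\le B$ and $|p_\theta''|\le B$. Moreover, $p_\theta'(\theta)=0$, and $p_\theta''\le-a_1/2$ on $[-1,1]$. Thus $\theta$ is its unique mode, and
$$p_\theta(\theta)-p_\theta(y)\ge a_1\theta^2/4\qquad\text{whenever }y\theta\le0.\tag{11}$$

Divide the torus into $k^d$ equal cubes, where $k=\lceil\varepsilon^{-1/\nu}\rceil$. Fix a nonzero smooth function $\varphi$, with $0\le\varphi\le1$, supported in the open unit cube. For $\omega\in\{-1,1\}^{k^d}$, let
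$$f_\omega(x)=c_2\varepsilon\sum_{j\in\{0,\dots,k-1\}^d}\omega_j\varphi(kx-j).$$
Differentiation and interpolation between integer orders give $\|f_\omega\|_{H^\nu}\lesssim c_2\varepsilon k^\nu\lesssim c_2$. Hence, for a small constant $c_2\le c_1$, the densities $p(\cdot|x)=p_{f_\omega(x)}$ satisfy Assumptions 2 and 3.

Let $W=[-2\varepsilon,2\varepsilon)$. Outside $W$, all the $p_\theta$ agree. Since $\eta$ is odd, they also give $W$ the same mass $\kappa\le4a_0\varepsilon$.

**Step III: Placing the informative responses in long sojourns.** Put $\gamma_X=1/\tau_X\le1/2$ and $n=\lceil\tau_X\log(1/\kappa)/2\rceil$. Since $\varepsilon\le2c_0(m/\tau_X)^{-1/12}$, for small $c_0$ we have
$$n\ge\tfrac1{24}\tau_X\log(em/\tau_X)\ge\tau_*/24.\tag{12}$$

Let $T$ be geometric on $\{1,2,\dots\}$ with mean $\tau_X$. Since $1-\gamma_X\ge e^{-2\gamma_X}$,
$$\gamma_X\mathbb E[T;T\ge n]\ge\mathbb P(T\ge n)=(1-\gamma_X)^{n-1}>\kappa .$$
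We can therefore choose $\vartheta\in(0,1)$ such that
$$\gamma_X\vartheta\,\mathbb E[T;T\ge n]=\kappa.\tag{13}$$

A *run* is generated as follows.

1. Draw a length $T$ and an independent uniform covariate $X$.
2. If $T\ge n$, mark the run with probability $\vartheta$. Shorter runs are unmarked.
3. Draw $U$ from $p_{f_\omega(X)}$, conditioned on $W$ if the run is marked and on $W^c$ otherwise.

Let $P'$ be the following kernel on states $(X,U,C)$, where $C$ is a countdown clock. If $C>1$, decrease $C$ by one. If $C=1$, start a new run with $C=T$.

This kernel has a stationary law $\mu$ given by
$$\mu(C=c,\text{ marked})=\gamma_X\mathbb P(T\ge c,\text{ marked}),$$
and likewise for unmarked states. Given the clock and the mark, $(X,U)$ is drawn as in a run. Under $\mu$, the clock has the same geometric law as $T$. By (13), the mark has probability $\kappa$, so $U$ given $X$ has density $p_{f_\omega(X)}$.

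Now use the kernel $P$ that redraws the whole state from $\mu$ with probability $1/\tau$ and otherwise follows $P'$. Start it from $\mu$. Since $P'$ is a contraction on $L^2(\mu)$, the gap of $P$ is at least $1/\tau$.

The covariates form a Markov chain. Indeed, given the covariates and redraw times up to time $i$, the clock $C_i$ is geometric with mean $\tau_X$. This holds after either kind of redraw, and memorylessness preserves it between redraws. Thus, at every step, $X$ is replaced by an independent uniform point with the constant conditional probability $1-(1-1/\tau)(1-\gamma_X)\ge\gamma_X$. Its gap is therefore at least $1/\tau_X$.

Suppose $\omega$ and $\omega'$ differ in one coordinate. Reveal the covariates, clocks, marks and redraw times, whose joint law does not depend on $\omega$. Only marked draws with a covariate in the relevant cube distinguish the two laws. Each contributes divergence at most $C\varepsilon^2\int\eta^2/\kappa\lesssim\varepsilon^5/\kappa$.

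At each step, a marked draw from $\mu$ has probability $\kappa/\tau$. By (13), a marked draw caused by the clock has probability at most $\gamma_X\vartheta\,\mathbb P(T\ge n)\le\kappa/n$. Using $k^{-d}\le\varepsilon^s$ and (12), the divergence between the two laws of $(X_i,U_i,C_i)_{i\le m}$ is at most
$$Ck^{-d}\varepsilon^5\Big(1+\frac m\tau+\frac mn\Big)\lesssim\frac{m\varepsilon^{5+s}}{\tau_*}=c_0^{5+s}.\tag{14}$$

**Step IV: Making the observed pair Markov.** We encode the clock in the response. Partition $\mathbb R$ into intervals of a small length $\delta$, so that $W$ is a union of them. Let $I(u)$ be the interval containing $u$. The sequence $V_i=(X_i,I(U_i),C_i)$ is Markov with gap at least $1/\tau$, because $U$ is only ever copied or redrawn.

Under $\mu$, the conditional probability $w(c|I)$ of $C=c$, given $X$ and $I(U)=I$, is positive. It depends only on $c$ and on whether $I\subset W$. By repeated use of Lyapunov's convexity theorem for nonatomic vector measures, we can partition each $I$, up to a null set, into Borel sets $I_c$, $c\ge1$, with
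$$\int_{I_c}p_0=w(c|I)\int_Ip_0,\qquad\int_{I_c}\eta=w(c|I)\int_I\eta.\tag{15}$$
These sets do not depend on $\omega$.

Given the path $(V_i)$, draw the $Y_i$ independently, with $Y_i$ drawn from $p_{f_\omega(X_i)}$ conditioned on $I(U_i)_{C_i}$. By (15), the density of $Y_i$ given $X_i$ is exactly $p_{f_\omega(X_i)}$.

The pair $Z_i=(X_i,Y_i)$ determines $V_i$, so $(Z_i)$ is a stationary Markov chain. Moreover,
$$\mathbb E[h(Z_2)|Z_1]=\mathbb E[\bar h(V_2)|V_1],\qquad\text{where }\bar h(V_2)=\mathbb E[h(Z_2)|V_2].$$
Hence its gap is at least $1/\tau$, and its law $\mathbb P_\omega$ belongs to $\mathcal P(\tau,\tau_X)$.

The functions $\log(p_\theta/p_{\theta'})$ are uniformly Lipschitz. Hence, given $V_i$, the conditional laws of $Y_i$ under $\omega$ and $\omega'$ have likelihood ratio between $e^{-C\delta}$ and $e^{C\delta}$. The encoding therefore adds at most $Cm\delta$ to (14). Choosing first $c_0$ and then $\delta$ small gives $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

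On the cube where $\omega$ and $\omega'$ differ, $f_{\omega'}=-f_\omega$. By (11), the two pointwise excess risks of any $\hat f$ at a point $x$ of this cube sum to at least $a_1f_\omega(x)^2/4$. The two expected excess risks on the cube therefore sum to at least
$$\frac{a_1}{8}\,c_2^2\,\varepsilon^2k^{-d}\int\varphi^2 .$$
Averaging over $\omega$ and summing over the cubes gives a lower bound of order $\varepsilon^2$. This is the first term of (2). ∎

## 5 Conclusions

A single discount factor does not describe the effect of Markov dependence on modal regression. The covariate gap governs the nonparametric term, up to a logarithm that cannot be removed. The gap of the pairs otherwise enters only through a univariate term. For Sobolev kernels, RMR with either coefficient penalty attains the resulting minimax rate.

Our upper bound concerns a global maximizer tuned with $\tau$ and $\tau_X$, and it does not cover entropy exponents $s\ge1$. The construction that forces the logarithm in $\tau_*$ is non-reversible and needs $\tau_X\ge2$. We leave open whether that logarithm persists for reversible pair chains or for exactly independent covariates.
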